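# Discovering causal structures in dense exclusive-or and modular threshold networks in smoothed polynomial time

Claude

*Autonomous unpublished manuscript*

## Abstract

In a binary exclusive-or skew acyclic model (BExSAM), and in its extension to integers modulo $m$, each variable is a function of its parents plus independent noise. The algorithms proposed for these models tabulate all $m^d$ configurations of the $d$ variables. We show that, for fixed $m$, polynomial time and polynomially many samples suffice to find a causal order when the functions are threshold gates over a known dictionary of features. Degrees and depth are unrestricted, the weights are real, and the noise distributions are unknown and unequal.

We need three conditions. The noise distributions are slightly randomized, the data do not concentrate on decision boundaries, and the edges that determine the order have inverse-polynomial influence. The algorithm also estimates the gates, reports no false edge, and finds every edge that is needed to approximate its gate. The key result is that, for all but a small fraction of noise distributions, moments of constant degree can replace the test of residual independence.

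## 1 INTRODUCTION

Restrictions on how noise enters a causal model can make its structure identifiable from observations. For continuous data, the linear non-Gaussian model of Shimizu et al. (2006) is the standard example. Much of its value lies in the fact that it requires no sparsity: a variable may depend on all of its predecessors, and a few moments still reveal the order.

Inazumi et al. (2011) proposed BExSAM as a binary counterpart, with Boolean functions in place of linear ones and skew noise in place of non-Gaussian noise. Their algorithm recognizes a sink by examining its conditional distribution under every configuration of the other variables. It therefore needs more than $2^d$ samples, and they left the treatment of many variables open.

The natural discrete analogue of a linear equation is a threshold gate, and one noisy threshold gate can be learned efficiently. This does not solve the problem. If a variable that is not a sink is regressed on all the others, the regressors include its descendants and the learner has no guarantee. Its residual may then depend on the other variables in a way that no efficient test detects. A single wrongly removed variable destroys the model for those that remain.

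In this paper, we prove that such false sinks occur only for a small set of noise distributions, however the graph and the weights are chosen. This gives a polynomial-time algorithm under the three conditions named in the abstract, which are stated precisely as (A1)–(A3) below. To our knowledge, it is the first such guarantee for discrete additive noise models that allows in-degrees of order $d$ and imposes no equality or ordering on the noise levels.

The second section reviews earlier work. The third defines the model and characterizes its sinks. The fourth gives the algorithm and its guarantee, and the fifth examines the assumptions. The main proofs are in the appendices.

## 2 RELATED WORK

Identifiability of discrete additive noise models was studied by Peters et al. (2011a) for two variables, and by Peters et al. (2011b) for many variables under conditional bivariate assumptions. The closest works are Inazumi et al. (2011, 2014) and the modular extension by Suzuki et al. (2014). Their algorithms take time $O(d^2m^d)$. Like them, we remove sinks one at a time, following Mooij et al. (2009).

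Polynomial-time methods are known when the noise variances are equal or suitably ordered (Ghoshal and Honorio, 2017; Gao et al., 2020). Gao and Aragam (2021) treat discrete data under an ordering condition on entropies. Their bounds are exponential in the number of parents, and hence polynomial for $O(\log d)$ parents. Other recent work characterizes the structures compatible with general binary data (Deng and Aragam, 2025) or identifies an order from a discrete score function (Vo et al., 2026).

Exclusive-or noise is the classification noise of Angluin and Laird (1988), under which threshold functions are efficiently learnable (Blum et al., 1998). Without such a noise model, learning them is hard under complexity assumptions (Daniely, 2016). We therefore cannot simply search all gates for one that is correlated with a residual.

Four of our ingredients are borrowed. The randomization of parameters is smoothed analysis (Spielman and Teng, 2004; Kalai et al., 2009). Our regression uses the unbiased loss correction of Natarajan et al. (2013). The fact that a gate uniquely maximizes its expected score underlies the theorem of Chow (1961). Lemma 2 is a quantitative relative of the envelope theorem (Milgrom and Segal, 2002). The new step is Theorem 1, which carries a moment test from the observed noise distribution to the case of no noise, although the tested classifier may change with that distribution.

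## 3 PROPOSED PRINCIPLES

### 3.1 THRESHOLD NETWORKS

Fix $m\ge2$. The variables $x_1,\dots,x_d$ take values in $\mathbb Z_m$. We write $x^{c\leftarrow k}$ for $x$ with $x_c$ replaced by $k$.

A *dictionary* is a known list of efficiently computable features $\phi_1,\dots,\phi_N:\mathbb Z_m^d\to\{-1,0,1\}$, each reading a known set of variables. It contains the constant $1$ and all indicators $1(x_j=k)$.

**Definition 1** *A "score" on a set $A$ of variables is a function*
$$T(k,x)=\sum_l w_{kl}\phi_l(x),\qquad k\in\mathbb Z_m,\qquad \sum_{k,l}|w_{kl}|\le1,$$
*whose features read only variables in $A$. Its "classifier" $h_T(x)$ is the least $k$ maximizing $T(k,x)$. Its "gap" $\mathrm{gap}_T(x)$ is the largest of these $m$ values minus the second largest.*

*A "threshold network" consists of a directed acyclic graph $G$, a score $T_i$ on each parent set $\mathrm{pa}(i)$, and independent noises $e_i$ with distributions $q_i$, such that*
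$$x_i=f_i(x)+e_i \pmod m,\qquad f_i=h_{T_i}.$$

The bound on the weights is only a normalization. It gives $|T(k,x)-T(l,x)|\le1$. For $m=2$ and skew noise, this is a BExSAM. The smallest dictionary gives linear threshold gates, and adding monomials gives polynomial threshold gates.

**Definition 2** *The "influence" of an edge $j\to i$ is the probability that $f_i(x^{j\leftarrow k})\ne f_i(x)$ for some $k$. The edge is "covering" if no other parent of $i$ is a descendant of $j$. It is "$\tau$-essential" if $p(h_T+k\ne f_i)\ge\tau$ for every constant $k$ and every score $T$ on the variables other than $j$, $i$ and the descendants of $i$.*

Our assumptions involve parameters $W,\rho\ge1$ and $0<\tau\le1$.

- **(A1)** $p(\mathrm{gap}_{T_i}\le t)\le Wt$ for all $i$ and all $t>0$.
- **(A2)** Every covering edge has influence at least $\tau$.
- **(A3)** After $G$ and the scores are fixed, the $q_i$ are drawn independently. Each has density at most $\rho$ with respect to the uniform distribution on the simplex.

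For $m=2$, (A3) holds if each noise rate is uniform on its own interval of length $1/\rho$. The rates are drawn once, and all samples come from the one resulting distribution.

**Definition 3** *The "skewness" of a distribution $a$ on $\mathbb Z_m$ is*
$$\mathrm{sk}(a)=\min\Big\{\min_k a(k),\ \min_{\|v\|_1=1}\|a*v\|_1\Big\},$$
*where $*$ is cyclic convolution.*

For a Bernoulli rate $p$, this is $\min\{p,1-p,|1-2p|\}$. Skewness is 1-Lipschitz in the $\ell_1$ norm. If it is positive, $a$ has a convolution inverse $b$ with $\|b\|_1\le1/\mathrm{sk}(a)$. We then put $T^a(k,x)=\sum_l b(l)T(k+l,x)$, so that
$$\sum_e a(e)\,T^a(k+e,x)=T(k,x).\tag{1}$$

### 3.2 CHARACTERIZATION

Let $S$ be an *ancestral* set, that is, one containing the parents of its members. A member of $S$ is a *sink of $S$* if it has no child in $S$. Fix $c\in S$, and write $y=x_c$ and $z=x_{S\setminus\{c\}}$.

A *test monomial* is a product of at most $8m-7$ functions of the form $\phi_l(x^{c\leftarrow k})$, where $\phi_l$ reads only variables in $S$. It is a function of $z$. There are at most $(mN)^{8m-7}$ test monomials.

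**Definition 4** *Let $\kappa,\zeta,\gamma,\varepsilon>0$. For a score $T$ on $S\setminus\{c\}$, put $h=h_T$, and let $a$ be the distribution of the residual $r=y-h(z)$. We call $T$ a "certificate" for $c$ if*

- **(C1)** $\mathrm{sk}(a)\ge\kappa/2$,
- **(C2)** $p(\mathrm{gap}_T\le\gamma)\le\kappa\zeta/50$,
- **(C3)** $\big|E[(1(r=k)-a(k))\,1(h=l)\,\psi(z)]\big|\le\varepsilon$ *for all $k,l\in\mathbb Z_m$ and all test monomials $\psi$.*

Condition (C3) is far weaker than independence of $r$ and $z$. The next two results show that it is nevertheless sufficient.

**Theorem 1** *There is a constant $C=C(m)$ with the following property. Let $\kappa,\zeta,\gamma,\nu\in(0,1/2]$ and $0<\varepsilon\le(\kappa\zeta\gamma\nu)^C$. Fix $S$, $c$ and the whole network except $q_c$, and suppose that $p(\mathrm{gap}_{T_c}\le\gamma)\le\kappa\zeta/50$.*

*Then there is a set of distributions, of uniform measure at most $\nu$, such that the following holds for every $q_c$ outside it with $\mathrm{sk}(q_c)\ge\kappa$. For every certificate for $c$, there is a map $\pi:\mathbb Z_m\to\mathbb Z_m$ with*
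$$p\big(h\ne f_c+\pi(u)\mid e_c=u\big)\le\zeta\quad\text{for all }u.\tag{2}$$

*Proof.* See Appendix 1.

The tolerance $\varepsilon$ does not depend on $d$ or $N$. A union bound could not give this, since there are exponentially many classifiers and a different one may pass the test at each $q_c$.

The proof shows instead that a certificate nearly solves a convex problem. Its classifier is therefore almost stationary as $q_c$ varies, away from the decision boundary. A polynomial weight suppresses the boundary. The weighted test statistic is quadratic in $q_c$, so it can be extrapolated to deterministic noise, where only a shift of the true gate passes.

**Proposition 1** *Assume (A1), (A2), $\mathrm{sk}(q_i)\ge\kappa$ for all $i$, and $m^2\varepsilon\le\zeta\le\kappa^3\tau^2/(40W)$. If a certificate for $c$ satisfies (2), then $\pi$ is constant and $c$ is a sink of $S$.*

*Proof.* See Appendix 2.

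## 4 PROPOSED ALGORITHMS AND INDEPENDENCE MEASURES

### 4.1 OUTLINE

Let $\delta\in(0,1)$ be the permitted failure probability. Rounding up, we take $W,\rho,1/\tau,1/\delta$ to be integers. With sufficiently large integers $C_0$ and $C$ depending only on $m$, set
$$\kappa=\frac{\delta}{C_0\rho d},\quad \zeta=\frac{\kappa^3\tau^2}{40W},\quad \gamma=\frac{\kappa\zeta}{3200W},\quad \nu=\frac{\delta}{4\rho d^2},\quad \varepsilon=(\kappa\zeta\gamma\nu)^C,\quad \xi=\frac{\varepsilon}{10}.$$
In particular, $m^2\varepsilon\le\gamma$.

---
input: $n$ independent samples.

1. Split the samples into halves $D_1$ and $D_2$, and put $S:=\{1,\dots,d\}$.
2. While $S\neq\emptyset$:
   - $(c,\hat h_c,\hat a_c):=$ **find_sink**$(S)$;
   - $\hat P_c:=$ **find_parent**$(S,c,\hat h_c)$;
   - remove $c$ from $S$.

output: the reverse of the removal order, and all $\hat h_i,\hat a_i,\hat P_i$.

---
Figure 1: Main Algorithm

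### 4.2 CAUSAL ORDERING

Candidate scores come from a procedure **fit**$(c,A)$. For $v\in\mathbb R^m$, put
$$\Phi_t(v)=\max\Big\{\max_kv_k,\ \max_{k\ne l}\frac{v_k+v_l+t}{2}\Big\}.$$
Let $t_1=2\gamma$, $t_2=\xi/(8W)$ and $L=\lceil16m/(\kappa t_2)^2\rceil$. Consider every distribution $a$ with $\mathrm{sk}(a)\ge\kappa/2$ whose entries are multiples of $1/L$. For each, the procedure returns a score $T$ on $A$ minimizing the mean over $D_1$ of
$$\sum_{t\in\{t_1,t_2\}}t^{-2}\big[\Phi_t(T(\cdot,x))-T^a(x_c,x)\big].\tag{3}$$
Each minimization is a linear program.

**Proposition 2** *Assume (A1) and $\mathrm{sk}(q_c)\ge\kappa$. Let $c$ be a sink of an ancestral set $S$, and let $\mathrm{pa}(c)\subseteq A\subseteq S\setminus\{c\}$. For $|D_1|$ polynomial in $N$ and $1/\varepsilon$, with probability at least $1-\delta/(4d^2)$, some score $T$ returned by* **fit**$(c,A)$ *satisfies*
$$p(h_T\ne f_c)\le\xi,\qquad p(\mathrm{gap}_T\le\gamma)\le\kappa\zeta/200.$$

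*Proof.* See Appendix 3.

The function **find_sink** runs **fit**$(c,S\setminus\{c\})$ for each $c\in S$. It tests each candidate on $D_2$ by the empirical versions of (C1)–(C3), with the thresholds replaced by $3\kappa/4$, $\kappa\zeta/100$ and $\varepsilon/2$. It returns the least $c$ with a passing candidate, together with that candidate's classifier and empirical residual distribution. If no candidate passes, the algorithm stops.

### 4.3 STRUCTURE ESTIMATION

For each $j\in S\setminus\{c\}$, **find_parent** runs **fit**$(c,S\setminus\{c,j\})$. It reports $j$ as a parent unless, for some returned classifier $h'$ and some constant $k$, the functions $h'+k$ and $\hat h_c$ disagree on at most a fraction $\tau/2$ of $D_2$.

### 4.4 CORRECTNESS AND COMPUTATIONAL COMPLEXITY

**Theorem 2** *Fix $m$. Given the dictionary and $W,\rho,\tau,\delta$, the algorithm uses $(dNW\rho/(\tau\delta))^{O_m(1)}$ samples and time. Let the graph and scores be arbitrary, and let the noise distributions be drawn as in (A3). Outside an event of probability at most $\delta$ over these distributions and the samples, (A1) and (A2) imply all of the following.*

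1. *The output order is a causal order of $G$.*
2. *For each $i$ there is a constant $\pi_i$ with $p(\hat h_i\ne f_i+\pi_i)\le\delta/d$. The model with gates $\hat h_i$ and noise distributions $\hat a_i$ is within total variation distance $\delta$ of the true distribution.*
3. *Every reported edge belongs to $G$, and every $\tau$-essential edge is reported. In particular, $G$ is recovered exactly if all its edges are $\tau$-essential.*

*Proof.* See Appendix 4.

The constants $\pi_i$ are unavoidable, because a constant can be moved from $e_i$ to $f_i$.

## 5 ANALYTICAL EVALUATION

### 5.1 ARBITRARY REAL WEIGHTS

Condition (A1) holds whenever all gaps are at least $1/W$. This covers linear threshold gates with polynomially bounded integer weights, including AND, OR and majority of any number of inputs. It also holds for arbitrary real weights after a small perturbation of the thresholds.

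**Lemma 1** *Let $T_i(k,x)=T_i^0(k,x)+\beta_{ik}$, where the weights of $T_i^0$ have $\ell_1$ norm at most $1/2$. Let the offsets $\beta_{ik}\in[-1/(2m),1/(2m)]$ be independent of each other and of the noise distributions, with Lebesgue densities at most $\rho'$. Then (A1) holds with $W=2dm^4\rho'/\delta$, with probability at least $1-\delta$.*

*Proof.* The Hardy–Littlewood maximal inequality states that, for a probability measure $\mu$ on $\mathbb R$, the points $\beta$ with $\mu([\beta-t,\beta+t])>2\lambda t$ for some $t>0$ form a set of length at most $3/\lambda$. For $k<l$, condition on the noise distributions and all offsets except $\beta_{ik}$. Apply the inequality with $\lambda=W/m^2$ to the law of $T_i(l,x)-T_i^0(k,x)$, which does not depend on $\beta_{ik}$. Except with probability $3m^2\rho'/W$, we get $p(|T_i(k,x)-T_i(l,x)|\le t)\le2Wt/m^2$ for all $t$. There are fewer than $m^2/2$ pairs for each $i$, and a union bound completes the proof. ∎

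### 5.2 COMPLETE GRAPHS

**Example 1** Take any signs $w_{ij}=\pm1$, any noise rates in $[0.1,0.4]$, and
$$x_i=1\Big(\sum_{j<i}w_{ij}x_j\ge\theta_i\Big)\oplus e_i .$$
The sum over $j\le i-2$ has a value $\sigma_i$ of probability at least $1/d$. Put $\theta_1=1$, and successively choose $\theta_i=\sigma_i+\max\{w_{i,i-1},0\}$. The graph is complete. Its covering edges are $i-1\to i$, and each has influence at least $1/d$.

Now perturb each rate uniformly by at most $1/(20d)$. Every event keeps at least a fraction $(1-1/(2d))^d\ge1/2$ of its probability. Hence (A1)–(A3) hold with $W=5d$, $\tau=1/(2d)$ and $\rho=10d$, and the order is found in time polynomial in $d$ and $1/\delta$.

### 5.3 EXCEPTIONAL NOISE RATES

Some noise rates must be excluded, even though they are skew.

**Example 2** Let $x_1=e_1$, $x_2=x_1\oplus e_2$ and $x_3=x_1x_2\oplus e_3$, with rates $1/3,1/3,1/5$. Given $x_2=0$, the variables $x_1$ and $x_3$ are independent with rate $1/5$. Given $x_2=1$, $x_1$ is uniform and $x_3=x_1\oplus e_3$. In both cases $x_1$ and $x_3$ are exchangeable. A threshold network with the opposite causal order therefore has the same distribution.

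This example also shows that the sink criterion in Theorem 1 of Inazumi et al. (2011) requires a condition beyond skewness. We do not use that criterion.

## 6 DISCUSSION

A dependence on influence is necessary. Let $A$ be the event that several source variables all equal 1. The model $x_i=e_i,\ x_j=1_Ax_i\oplus e_j$ and the model $x_j=e_j,\ x_i=1_Ax_j\oplus e_i$ agree outside $A$. Their edge between $i$ and $j$ has influence $p(A)$, and orienting it takes $\Omega(1/p(A))$ samples.

Our polynomial has a very large degree, which grows with $m$. The result establishes tractability in principle, and we have run no experiments. We also assume that there are no hidden confounders. Two questions remain open: whether (A3) can be replaced by an explicit condition on the noise, and whether the distribution can be learned efficiently without (A2).

## 7 CONCLUSION

For threshold networks over a fixed modulus that satisfy (A1)–(A3), the causal order, the gates and the essential edges can be learned in polynomial time, whatever the density of the graph. Linear programming and moments of constant degree take the place of the exponential frequency table.

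## Appendix 1

**Proof of Theorem 1**

We write $T^*=T_c$ and $f=f_c$. We often omit $z$, so that $T(h)$ means $T(h(z),z)$. The notation $A\lesssim B$ means $|A|\le(\kappa\zeta\gamma)^{-C'}B$ for some $C'$ depending only on $m$.

Suppose that each $\Psi(l,\cdot)$ is a linear combination of test monomials whose coefficients have $\ell_1$ norm at most $B$. By (C3), every certificate satisfies
$$\big|E[(1(r=k)-a(k))\,\Psi(h)]\big|\le mB\varepsilon.\tag{4}$$
Applying this to $\Psi(l+k,\cdot)$ and summing over $k$ gives
$$\Big|E\,\Psi(y)-\sum_ka(k)\,E\,\Psi(h+k)\Big|\le m^2B\varepsilon.\tag{5}$$

*Reduction to a line.* Fix $u\in\mathbb Z_m$. Call a certificate *bad* if
$$\max_k\,p(h-f=k\mid e_c=u)<1-\zeta.$$
Let $\mathcal B_u$ be the set of $q_c$ with $\mathrm{sk}(q_c)\ge\kappa$ that admit a bad certificate. The state space is finite, so this condition is semialgebraic, jointly in all the noise distributions. In particular, it is measurable. It suffices to show that $\mathcal B_u$ has measure at most $\nu/m$.

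Write $q_c=(1-s)v+s\,1_u$, where $1_u$ is the point mass at $u$ and $v(u)=0$. Under the uniform measure, $s$ is independent of $v$ and has density $(m-1)(1-s)^{m-2}\le m$. We therefore fix $v$ and show that
$$X=\{s:\ q_c\in\mathcal B_u\}\subseteq[\kappa,1-\kappa]$$
has length at most $\nu/m^2$.

Along this line, the law of $x$ is $P_s=(1-s)P_0+sP_1$, where $P_1$ is the law given $e_c=u$. We write $E_s$ for its expectation. Note that
$$P_{s'}\le P_s/\kappa\qquad(s\in X,\ 0\le s'\le1).\tag{6}$$

For each $s\in X$, choose one bad certificate $T$. The *signature* of $s$ is the point of $[-1,1]^K$, $K=2m+3$, with coordinates
$$s,\qquad E_0T(h),\qquad E_1T(h),\qquad E_0T(y+k),\qquad E_1T(y+k)\quad(k\in\mathbb Z_m).$$
Two points of $X$ are *$\eta$-close* if their signatures differ by at most $\eta$ in every coordinate.

With a score $T$ we associate the weight
$$\omega(l,z)=\prod_{k\ne l}\big(T(l,z)-T(k,z)\big)^2\in[0,1].$$
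For each $l$, it is a polynomial of degree $2m-2$ in the features, with coefficient norm at most 1. Moreover, for any other classifier $h'$,
$$\omega(h)\ge\mathrm{gap}_T^{\,2m-2},\qquad \max\{\omega(h),\omega(h')\}\le T(h)-T(h')\ \text{ wherever }h\ne h'.\tag{7}$$

**Lemma 2** *There is $\eta_0\in(0,1]$ with $1\lesssim\eta_0$ such that the following holds. If $s,s'\in X$ are $\eta$-close, with $\eta\le\eta_0$ and chosen certificates $T,T'$, then*
$$\Gamma:=E_s[T'(h')-T'(h)]+E_{s'}[T(h)-T(h')]\ \lesssim\ \eta|s-s'|+\varepsilon .$$

*Proof.* Both integrands are nonnegative. Put $U=T'-T$. Expanding gives
$$\Gamma=E_{s'}U(h')-E_sU(h)-(E_{s'}-E_s)[T'(h')-T(h)].$$
Since $E_{s'}-E_s=(s'-s)(E_1-E_0)$, the last term has absolute value at most $2\eta|s-s'|$.

Let $a,a'$ be the two residual distributions, and $b,b'$ their inverses. Applying (5) to $U^a$ and using (1), we get
$$E_sU(h)-\sum_kb(k)\,E_sU(y+k)\lesssim\varepsilon.$$
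The same holds with $s',h',b'$. Closeness gives
$$|E_sU(y+k)|\le\eta,\qquad |(E_{s'}-E_s)U(y+k)|\le2\eta|s-s'|.$$
Also $\|b\|_1,\|b'\|_1\le2/\kappa$ and $b-b'=b*b'*(a'-a)$. Hence
$$\Gamma\lesssim\eta\big(|s-s'|+\|a-a'\|_1\big)+\varepsilon.\tag{8}$$

Next let $\omega$ be the weight of $T$. By (4) for $T'$,
$$E_{s'}[(1(y-h'=k)-a'(k))\,\omega(h')]\lesssim\varepsilon.$$
Replacing $h'$ by $h$ changes this expectation by at most $2\Gamma$, by (7). Replacing $E_{s'}$ by $E_s$ then changes it by at most $2|s-s'|$. Subtracting (4) for $T$, with $\Psi=\omega$, leaves
$$(a(k)-a'(k))\,E_s\omega(h)\lesssim\Gamma+|s-s'|+\varepsilon.$$
By (C2) and (7), $E_s\omega(h)\ge\gamma^{2m-2}/2$. Substitution in (8) gives $\Gamma\lesssim\eta\Gamma+\eta|s-s'|+\varepsilon$. For $\eta_0$ a suitable power of $\kappa\zeta\gamma$, the first term can be absorbed on the left. ∎

**Lemma 3** *There is $\eta_1\in(0,\eta_0]$ with $1\lesssim\eta_1$ such that, for $0<\alpha\le\eta\le\eta_1$, no points $s_1,\dots,s_4\in X$ satisfy all of the following:*

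- *$s_1,s_2$ are $\alpha$-close and $|s_1-s_2|\ge\varepsilon/\alpha$;*
- *$s_3,s_4$ are $\alpha$-close and $|s_3-s_4|\ge\varepsilon/\alpha$;*
- *$s_1,s_3$ are $\eta$-close and $|s_1-s_3|\ge\alpha/\eta$.*

*Proof.* Suppose that such points exist, with certificates $T^{(i)}$, classifiers $h_i$ and weights $\omega_i$. The conditions imply $\varepsilon\le\alpha$, and Lemma 2 gives
$$\Gamma_{12}\lesssim\alpha|s_1-s_2|,\qquad\Gamma_{34}\lesssim\alpha|s_3-s_4|,\qquad\Gamma_{13}\lesssim\eta|s_1-s_3|.\tag{9}$$

Put $\Omega(l,z)=\prod_{i=1}^4\omega_i(l,z)$ and $\Omega_i(z)=\Omega(h_i(z),z)$. For independent samples $(y,z)$ and $(\tilde y,\tilde z)$ from $P_s$, define
$$R_i(s)=E\Big[\Omega_i(z)\Omega_i(\tilde z)\Big(T^*(y-u,z)-T^*\big(h_i(z)+\tilde y-h_i(\tilde z)-u,\,z\big)\Big)\Big].$$
This is a polynomial of degree at most two in $s$, bounded by 1 on $[0,1]$. We use the fact that the derivatives of a quadratic on $[0,1]$ are bounded by an absolute constant times its maximum modulus there.

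*Step 1: $R_i(s_i)\lesssim\varepsilon$.* Take expectations at $s_i$, with $r$ and $a$ belonging to $T^{(i)}$. Put $B_k=E[\Omega_iT^*(h_i+k-u)]$. Then
$$R_i(s_i)=\sum_k\Big(E[\Omega_i]\;E[1(r=k)\,\Omega_iT^*(h_i+k-u)]-E[1(r=k)\,\Omega_i]\;B_k\Big).$$
The functions $\Omega(l,\cdot)T^*(l+k-u,\cdot)$ and $\Omega(l,\cdot)$ have degree at most $8m-7$ and coefficient norm at most 1. By (4), both products in the $k$-th summand are within $m\varepsilon$ of $a(k)E[\Omega_i]B_k$.

*Step 2: $R_i-R_j\lesssim\Gamma_{ij}$ on $[0,1]$ for the three pairs in (9).* The two integrands agree unless $h_i\ne h_j$ at $z$ or at $\tilde z$. In that case, by (7), each is bounded in absolute value by $T^{(i)}(h_i)-T^{(i)}(h_j)$ at that point. By (6), this quantity has expectation at most $\Gamma_{ij}/\kappa$ under every $P_s$.

*Step 3: $R_1(1)\lesssim\eta$.* By Steps 1 and 2 and (9), both $R_1(s_1)$ and $R_1(s_2)$ are $\lesssim\alpha|s_1-s_2|$. The mean value theorem gives $R_1'\lesssim\alpha$ at a point between $s_1$ and $s_2$. Since $|s_1-s_2|\le\alpha$ and $R_1''$ is bounded, $R_1'(s_1)\lesssim\alpha$.

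Likewise $R_3'(s_3)\lesssim\alpha$. Step 2 for the quadratic $R_1-R_3$ then yields $R_1'(s_3)\lesssim\alpha+\eta|s_1-s_3|$. Therefore
$$R_1''=\frac{R_1'(s_3)-R_1'(s_1)}{s_3-s_1}\lesssim\frac{\alpha}{|s_1-s_3|}+\eta\lesssim\eta.$$
Taylor's formula at $s_1$ gives the claim.

*Step 4: $1\lesssim R_1(1)$.* Under $P_1$ we have $y=f+u$. With $\Delta=h_1-f$, the integrand of $R_1(1)$ is
$$\Omega_1(z)\Omega_1(\tilde z)\Big(T^*(f(z),z)-T^*\big(f(z)+\Delta(z)-\Delta(\tilde z),z\big)\Big)\ \ge\ 0.$$
Call $z$ *regular* if the gaps of $T^*,T^{(1)},\dots,T^{(4)}$ all exceed $\gamma$ and $h_1,\dots,h_4$ agree. By (C2), (6) and the hypothesis on $T^*$, each gap condition fails with $P_1$-probability at most $\zeta/50$. When the gaps exceed $\gamma$, $h_i\ne h_j$ implies $T^{(i)}(h_i)-T^{(i)}(h_j)>\gamma$. Markov's inequality and (9) give
$$P_1(z\text{ is not regular})\le\frac{\zeta}{10}+\frac{\Gamma_{12}+\Gamma_{34}+\Gamma_{13}}{\kappa\gamma}\le\frac\zeta4,$$
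provided that $\eta_1$ is a sufficiently high power of $\kappa\zeta\gamma$.

Because $T^{(1)}$ is bad, $\Delta(z)\ne\Delta(\tilde z)$ with probability at least $\zeta$. With probability at least $\zeta/2$, this happens and both points are regular. Hence $R_1(1)\ge\gamma^{16(m-1)+1}\zeta/2$.

Steps 3 and 4 contradict each other when $\eta_1$ is a sufficiently high power of $\kappa\zeta\gamma$. ∎

*The length of $X$.* Put
$$\eta=\frac{\nu\eta_1}{4\cdot3^Km^2},\qquad\alpha=\eta^{K+2}.$$
For $C$ large enough, $\varepsilon\le\alpha^{K+2}$. Call $s\in X$ *paired* if it is $\alpha$-close to some $s'\in X$ with $|s-s'|\ge\varepsilon/\alpha$.

Partition $[-1,1]^K$ into at most $(3/\alpha)^K$ cubes of side at most $\alpha$. Two unpaired points with signatures in the same cube are less than $\varepsilon/\alpha$ apart. The unpaired points are therefore covered by intervals of total length at most $(3/\alpha)^K\cdot2\varepsilon/\alpha\le2\cdot3^K\alpha$.

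Now partition into at most $(3/\eta)^K$ cubes of side at most $\eta$. By Lemma 3, two paired points with signatures in the same cube are less than $\alpha/\eta$ apart. The paired points are therefore covered by intervals of total length at most $(3/\eta)^K\cdot2\alpha/\eta=2\cdot3^K\eta$.

Thus $X$ has length at most $4\cdot3^K\eta\le\nu/m^2$. ∎

## Appendix 2

**Proof of Proposition 1**

Let $\mathcal E$ be the event $h=f_c+\pi(e_c)$. By (2), it has probability at least $1-\zeta$.

*The map $\pi$ is constant.* On $\mathcal E$ we have $r=e_c-\pi(e_c)$. Every value of $r$ has probability at least $\kappa/2>\zeta$. So $u\mapsto u-\pi(u)$ is onto, and hence a bijection.

Put $g(k)=E\,T_c(f_c+k)$ and $\Psi(l)=T_c(l-\pi(0))$. Fix $u$ and let $k=u-\pi(u)$. On $\mathcal E$, the events $r=k$ and $e_c=u$ coincide. Since $e_c$ is independent of the parents of $c$,
$$\big|E[1(r=k)\Psi(h)]-q_c(u)\,g(\pi(u)-\pi(0))\big|\le2\zeta,\qquad|a(k)-q_c(u)|\le\zeta .$$
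Together with (4), this gives $|g(\pi(u)-\pi(0))-E\Psi(h)|\le4\zeta/\kappa$. Comparing with $u=0$,
$$|g(\pi(u)-\pi(0))-g(0)|\le8\zeta/\kappa<1/(4W).$$
On the other hand, (A1) with $t=1/(2W)$ gives $g(0)-g(l)\ge E\,\mathrm{gap}_{T_c}\ge1/(4W)$ for every $l\ne0$. Hence $\pi(u)=\pi(0)$.

*The variable $c$ is a sink.* Suppose not, and let $j$ be the first descendant of $c$ in $S$ in a causal order. All parents of $j$ lie in $S$, so none of them is a descendant of $c$. Thus $c\to j$ is a covering edge. Define
$$\Psi(k,z)=T_j^{q_j}(x_j,x^{c\leftarrow k}).$$
This is a combination of test monomials of degree two, with coefficient norm at most $1/\kappa$.

Let $\tilde r$ and $\tilde e_c$ come from an independent sample, and put $y'=f_c+\tilde e_c$. Since $\pi$ is constant, $h+\tilde r=y'$ except with probability $2\zeta$. By (5),
$$|E\Psi(y)-E\Psi(y')|\le(m^2\varepsilon+4\zeta)/\kappa\le5\zeta/\kappa\le\kappa^2\tau^2/(8W).\tag{10}$$

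Put $x'=x^{c\leftarrow y'}$. The noise $e_j$ is independent of $(x_{\mathrm{pa}(j)},y')$, so (1) gives
$$E\Psi(y)=E\,T_j(f_j(x),x),\qquad E\Psi(y')=E\,T_j(f_j(x),x').$$
Because the edge is covering, $x'_{\mathrm{pa}(j)}$ and $x_{\mathrm{pa}(j)}$ have the same law. Hence
$$E\Psi(y)-E\Psi(y')=E\big[T_j(f_j(x'),x')-T_j(f_j(x),x')\big]\ge E\big[\mathrm{gap}_{T_j}(x')\,1(f_j(x')\ne f_j(x))\big].$$
Given $x$, the variable $y'$ takes each value with probability at least $\kappa$. By (A2), $p(f_j(x')\ne f_j(x))\ge\kappa\tau$. By (A1) with $t=\kappa\tau/(2W)$, the right side is at least $t(\kappa\tau-Wt)=\kappa^2\tau^2/(4W)$. This contradicts (10). ∎

## Appendix 3

**Proof of Proposition 2**

Put $\ell_t(v,k)=\Phi_t(v)-v_k\ge0$. Two properties follow from the definition of $\Phi_t$.

- If $k$ maximizes $v$, with gap $g$, then $\ell_t(v,k)=\max\{0,(t-g)/2\}$.
- If $v_k-v_l\le t/2$ for some $l\ne k$, then $\ell_t(v,k)\ge t/4$.

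Let $J(T)=\sum_{t\in\{t_1,t_2\}}t^{-2}E\,\ell_t(T(\cdot,x),f_c(x))$. The first property and (A1) give $J(T_c)\le W$.

Since $c$ is a sink of $S$, $e_c$ is independent of $x_A$. By (1), $J(T)$ is the expectation of (3) with $a=q_c$. Some grid distribution $a$ has $\|a-q_c\|_1\le m/L$, and it has skewness at least $\kappa/2$. Its inverse is within $2m/(L\kappa^2)$ of the inverse of $q_c$, so using $a$ changes (3) by at most $1/4$.

The function (3) has its bound and its Lipschitz constant in the weights of order $1/(\kappa t_2^2)$. Apply Hoeffding's inequality on a net of the unit $\ell_1$ ball in dimension at most $mN$. With polynomially many samples and the stated probability, the empirical mean is within $1/4$ of the expectation for every score.

The minimizer for this $a$ therefore has $J(T)\le W+1\le2W$. By the second property and Markov's inequality,
$$p\Big(T(f_c)-\max_{l\ne f_c}T(l)\le t/2\Big)\le8Wt\qquad(t=t_1,t_2).$$
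For $t=t_1$, this event contains $\{\mathrm{gap}_T\le\gamma\}$, and $8Wt_1=\kappa\zeta/200$. For $t=t_2$, it contains $\{h_T\ne f_c\}$, and $8Wt_2=\xi$. ∎

## Appendix 4

**Proof of Theorem 2**

Starting from all the variables, repeatedly remove the sink of least index. This defines $d$ ancestral sets that depend only on $G$. Below, $S$ ranges over these sets.

*Noise distributions.* If all entries of $q$ are at least $\kappa$, and all its Fourier coefficients have modulus at least $m\kappa$, then Fourier inversion gives $\mathrm{sk}(q)\ge\kappa$. The entries, and the real parts of the nontrivial Fourier coefficients, are nonconstant affine functions on the simplex. So $\{\mathrm{sk}<\kappa\}$ has measure $O_m(\kappa)$. For $C_0$ large, all $q_i$ have skewness at least $\kappa$, except with probability $\delta/4$.

For each of the at most $d^2$ pairs $(S,c)$, condition on the noise distributions other than $q_c$. These determine whether the hypothesis on $T_c$ in Theorem 1 holds, and (A1) implies that it does. When it holds, $q_c$ lies in the exceptional set with probability at most $\rho\nu$. The total is at most $\delta/4$.

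Fix noise distributions that avoid these events and satisfy (A1) and (A2). By Theorem 1 and Proposition 1, a certificate for $c$ in $S$ can exist only if $c$ is a sink of $S$. Its classifier then equals $f_c$ plus a constant, except with probability $\zeta$.

*Samples.* We apply Proposition 2 at most $d^2$ times. For each $S$, with $c$ its least sink, we take $A=S\setminus\{c\}$, and $A=S\setminus\{c,j\}$ for each non-parent $j$. All applications succeed, except with probability $\delta/4$.

Given $D_1$, there are polynomially many candidates and test quantities for these sets $S$. By Hoeffding's inequality, except with probability $\delta/4$, all test quantities computed on $D_2$ are within $\xi$ of their true values. The same holds for the residual distributions in $\ell_1$ norm.

*Order.* Every passing candidate is now a certificate, so no variable other than a sink passes. For the least sink $c$, take the candidate of Proposition 2. Its residual equals $e_c$ except with probability $\xi$, and $e_c$ is independent of $z$. Hence $\mathrm{sk}(a)\ge\kappa-2\xi$, and the moments in (C3) are at most $2\xi$. Its gap probability is at most $\kappa\zeta/200$, so it passes. By induction, the algorithm visits exactly the sets $S$ above. This proves claim 1.

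*Gates and distribution.* We have $p(\hat h_i\ne f_i+\pi_i)\le\zeta\le\delta/d$. Also $\hat a_i$ is within total variation distance $\zeta+\xi$ of the law of $e_i-\pi_i$. Couple these noises and generate both models in the output order. Their outputs agree unless some pair of noises differs or some gate errs on the true sample. This has probability at most $3d\zeta\le\delta$, which proves claim 2.

*Edges.* If $j$ is not a parent of $c$, Proposition 2 supplies $h'$ such that $h'+\pi_c$ and $\hat h_c$ have empirical disagreement at most $\zeta+2\xi\le\tau/2$. So $j$ is not reported. Now let $j\to c$ be $\tau$-essential. The set $S$ contains no descendant of $c$, so every $h'+k$ has empirical disagreement with $\hat h_c$ at least $\tau-\zeta-\xi>\tau/2$. So $j$ is reported. This proves claim 3.

*Time.* For fixed $m$, the quantities $1/\varepsilon$, $L^m$ and $(mN)^{8m-7}$ are polynomial in $dNW\rho/(\tau\delta)$. The algorithm solves polynomially many rational linear programs of polynomial size and computes polynomially many sample means. Skewness is computed by inverting an $m\times m$ matrix. ∎
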